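# Equilibria of the Hedonic Clustering Game Are Easy on the Line and PLS-Complete in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLUB-HG algorithm clusters bandit users by computing a Nash equilibrium of a hedonic game on their estimated feature vectors. This task is PLS-complete for general metrics, but the feature vectors lie in a Euclidean space of small dimension. We ask in which dimension the task becomes hard, and we answer exactly. On the line, a socially optimal equilibrium can be found with $O(n^2)$ arithmetic operations. In the plane, and hence in every higher dimension, finding any equilibrium to a prescribed number of bits is PLS-complete. The earlier PLS-hardness results we know for Euclidean clustering require a dimension that grows with the input.

## 1. Introduction

Online clustering of bandits speeds up learning by pooling the data of similar users (Gentile et al., 2014). In the CLUB-HG algorithm of Cheng et al. (2023), the users form the clusters themselves. After every round they play a hedonic game whose costs depend on the distances between their estimated feature vectors, and they take best responses until they reach a Nash equilibrium.

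The computational cost of this step has been unclear. Theorem 2 of Cheng et al. (2023) states that it is PLS-complete, citing a reduction of Feldman et al. (2015), while their Appendix F treats it as polynomial. The cited reduction is free to choose the metric. CLUB-HG only meets distances between points of $\mathbb R^d$, with $d$ between 5 and 20 in its experiments. For fixed $d$, the $\binom n2$ distances are determined by $O(n)$ coordinates, and the reduction does not apply. It is therefore natural to ask whether low dimension makes the game tractable.

Our contributions are the following.

- We prove that computing an equilibrium is PLS-complete for every fixed $d\ge2$.
- We give a polynomial algorithm for $d=1$, so the boundary is sharp.
- We encode local search by a circuit that works with wires of any length, and we construct a planar gadget that lets two such wires cross.

### 1.1. Related Work

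Johnson et al. (1988) introduce the class PLS. Gairing & Savani (2019) study the PLS-completeness of stability in symmetric additively separable hedonic games, and Feldman et al. (2015) treat the metric clustering game. Milchtaich & Winter (2002) and de la Haye et al. (2026) construct equilibria on the line for other costs, such as the average distance within a coalition.

The closest hardness results concern other clustering objectives. Brauer (2017) proves PLS-completeness of single-swap local search for discrete $k$-means and asks whether constant dimension suffices. Manthey et al. (2024) prove it for single-point moves in $k$-means and Euclidean Max-Cut. Their dimension is linear in the number of points, and they ask about sublinear dimension. For the hedonic game we reach dimension two.

We use several earlier ideas. Geometrically decreasing gate weights, and circuits that exert no force on their inputs while switched off, go back to Krentel (1990) and Schäffer & Yannakakis (1991). Chains of points are standard in planar NP-hardness proofs (Megiddo & Supowit, 1984). On the line we use a nesting property of min-sum clustering, conjectured by Boros & Hammer (1989) and proved by Novick (2009); we include the short argument we need.

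## 2. Notation and Preliminaries

User $i\in\{1,\dots,n\}$ has an estimated feature vector $\boldsymbol\omega_i\in\mathbb Q^d$. Let $\Omega$ bound all distances and let $\beta>0$. If $\hat V(i)$ is the coalition of user $i$, its cost is

$$C_i=\sum_{k\in\hat V(i)}\beta\|\boldsymbol\omega_i-\boldsymbol\omega_k\|+\sum_{k\notin\hat V(i)}\big(\Omega-\|\boldsymbol\omega_i-\boldsymbol\omega_k\|\big).$$

With $r=\Omega/(1+\beta)$, this equals a constant minus $(1+\beta)u_i$, where the *utility* is

$$u_i=\sum_{k\in\hat V(i)\setminus\{i\}}\big(r-\|\boldsymbol\omega_i-\boldsymbol\omega_k\|\big).\tag{1}$$

A user may join another coalition or form a singleton. Its gain equals the change in the potential $\Phi=\frac12\sum_iu_i$. A partition is an *$\varepsilon$-equilibrium* if no move gains more than $\varepsilon$. Nash equilibria are the case $\varepsilon=0$.

The problem $\mathrm{HCG}_d$ asks for an $\varepsilon$-equilibrium, given the points and rationals $\Omega,\beta,\varepsilon>0$ in binary. The parameter $\varepsilon$ avoids exact comparisons between sums of square roots. We construct instances with $r=1$. Scaling them into the unit ball and setting $\Omega=2$ and $\beta=2/r-1$ for the scaled $r$ gives the normalization of CLUB-HG.

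We reduce from the standard PLS-complete problem LocalOpt (Johnson et al., 1988). Given circuits $S:\{0,1\}^p\to\{0,1\}^p$ and $f:\{0,1\}^p\to\{0,1\}^\ell$, it asks for a string $y$ with $f(S(y))\le f(y)$. Bit strings are compared lexicographically.

## 3. Local Search via Hedonic Game

The reduction uses two objects: a quadratic function of binary variables, and a planar pattern on which these variables are placed.

### 3.1. The Circuit

A *gate* is a binary variable with a rule, which is a copy of one literal or the AND or OR of two. Each gate is *firm* or *lazy*. A firm gate is rewarded for obeying its rule. A lazy gate is penalized for exceeding its rule, but can stay at $0$ almost for free.

Define

$$\Pi_j(t,x)=\big[(f_1(x),\dots,f_j(x))\ge(t_1,\dots,t_{j-1},1)\big].$$

The circuit is an ordered list of gates. It starts with levels $j=1,\dots,\ell$, where level $j$ consists of:

1. lazy copies of $x^j_i$ and $\neg x^j_i$ for $i\le p$, called *rails*, and lazy copies of $t_k$ and $\neg t_k$ for $k<j$;
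2. a lazy circuit without negations that computes $\Pi_j(t,x^j)$ from these copies;
3. a firm copy $t_j$ of its output;
4. a lazy copy of $t_j$, its lazy AND with each positive rail, and firm copies $y^j_i$ of these ANDs.

The remaining gates are firm:

5. a circuit computing $y$ and $z=S(y)$, where $y=y^j$ for the largest $j$ with $t_j=1$, and $y=0^p$ if there is none;
6. copies $x^j_i$ of $z_i$, for all $i$ and $j$;
7. a circuit computing $E=\bigwedge_j\big(t_j\vee[x^j=z]\big)$.

Only the rails read later gates. Informally, $t$ is the best value certified so far, and each level with $t_j=0$ tests the candidate $z$. The signal $E$ switches these levels off while they load a new candidate.

An *expansion* adds wires. Each gate becomes the root of a tree of copy gates of its own type and level. These are listed directly after it, parents first. Each input that read the gate now reads a private leaf of its tree, except that the rails still read $x^j_i$ directly. Each lazy gate $v$ is assigned a *guide* $g(v)$ in the tree of $E$. No gate may be read by more than four gates or guide more than four.

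A gate $v$ that reads the literals $a,b$ has the following term $\psi_v$.

| rule | firm | lazy |
|---|---|---|
| copy | $v(2a-1)$ | $-v(1-a)$ |
| AND | $v(2a+2b-3)$ | $-v(2-a-b)$ |
| OR | $v(2a+2b-1)$ | $-v(1-a-b)-ab$ |

Let $W_v=20^k$ if $v$ is the $k$-th gate from the end of the list, and set

$$\Psi=\sum_vW_v\psi_v+\sum_{v\text{ lazy}}v\,(2g(v)-1).\tag{2}$$

### 3.2. Plans

Each variable will be a single user, called a *spin*, who chooses between two large groups of users located at *sites*.

**Definition 1.** A *plan* is a doubly periodic, locally finite arrangement of spins and sites in the plane. Each spin belongs to two sites, and each site has two or three spins. Two spins share at most one site, and are *neighbors* if they do. We require:

- **(P1)** Neighbors are at distance $1$.
- **(P2)** A spin is within distance $1$ of both its sites. It is *tight* at a site if the distance equals $1$, and *slack* otherwise. Every spin is tight somewhere, and every site has at most two tight spins.
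- **(P3)** Sites are more than $1$ apart. Each site is more than $1$ from every spin that does not belong to it, unless the site is designated *minor*. Minor sites have no tight spins and are more than $3$ apart.
- **(P4)** Draw an arrow $T\to T'$ if some spin is slack at $T$ and tight at $T'$. Directed paths have bounded length, and there are no directed cycles.
- **(P5)** No open half-plane whose boundary passes through a spin contains three of its neighbors.

## 4. Complexity Guarantees

We state the results and outline the arguments here. Complete proofs are in Appendices A–D.

### 4.1. Dimension Two and Above

**Theorem 1.** *For every fixed $d\ge2$, the problem $\mathrm{HCG}_d$ is PLS-complete. In particular, computing an exact Nash equilibrium is PLS-hard.*

*Proof sketch.* There are three steps.

**Encode local search with arbitrary wires.** A local maximum is an assignment that no single flip improves.

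**Lemma 1.** *For every expansion, the string $y$ at any local maximum of $\Psi$ satisfies $f(S(y))\le f(y)$.*

**Draw the circuit on a plan.**

**Lemma 2.** *There is a fixed plan with algebraic coordinates and the following property. From any instance of LocalOpt one can construct, in polynomial time, an expansion whose gates are distinct spins, such that every product in $\Psi$ involves two neighbors.*

**Turn the plan into a game.** We put a group of users at each site. Nearby groups have very different sizes, which prevents them from merging. Small displacements of the points then encode the coefficients.

**Lemma 3.** *Fix a plan with algebraic coordinates. Let $\Psi$ be an integer quadratic function of finitely many spins, with products only between neighbors. One can construct in polynomial time an instance of $\mathrm{HCG}_2$ in which every $\varepsilon$-equilibrium encodes a local maximum of $\Psi$.*

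Composing the lemmas gives hardness. Rounding the distances gives membership in PLS. □

### 4.2. Dimension One

**Theorem 2.** *For $d=1$, some maximizer of $\Phi$ divides the sorted users into consecutive blocks. Hence a Nash equilibrium that minimizes $\sum_iC_i$ over all partitions can be found with $O(n^2)$ arithmetic operations.*

*Proof sketch.* Two overlapping coalitions can be rearranged, without loss, so that they are consecutive or nested. Nested coalitions gain by merging. Dynamic programming finds the best consecutive partition. □

### 4.3. Discussion

**Remark 1.** Theorem 1 applies to every algorithm, including best-response dynamics with any initialization and any order of proposers. None runs in expected polynomial time on all planar inputs unless all PLS problems can be solved in expected polynomial time.

**Remark 2.** Lemma 1 of Cheng et al. (2023) asserts that two users share a coalition at equilibrium exactly when their distance is at most $r$. This would make the problem trivial, but it fails in general. For users at $0$, $0.6r$ and $1.2r$, an equilibrium exists although the asserted relation is not transitive.

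**Remark 3.** The hardness is a worst-case statement and needs high precision. The range of $\Phi$ has length at most $n^2\Omega$, so accepting only gains above $\varepsilon$ ends the dynamics within $n^2\Omega/\varepsilon$ moves. By Theorem 1, the dependence on $1/\varepsilon$ cannot be made polylogarithmic in the plane, by any algorithm, unless PLS is tractable.

## 5. Conclusion and Future Work

The equilibrium step of CLUB-HG is polynomial for scalar features and PLS-complete as soon as there are two. Our hard instances have $\beta$ growing polynomially with $n$. The complexity when both $\beta$ and $d\ge2$ are fixed remains open.

## A. Proof of Lemma 1

Fix a local maximum. The *rule value* of a gate is its rule applied to the current values of its inputs. Note that lazy gates are read only by later gates of the same level, and never through a negation.

**Step 1: No lazy gate exceeds its rule value, and every firm gate other than the $x^j_i$ equals its rule value.**

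Otherwise, flipping the offending gate $v$ raises $W_v\psi_v$ by at least $W_v$. Its at most four readers come later, so their weighted terms fall by at most $4\cdot2W_v/20$ in total. The guide terms fall by at most $8\le0.4W_v$. The flip therefore improves $\Psi$, a contradiction.

In particular, every guide equals $E$.

**Step 2: $E=1$.**

Suppose $E=0$, and take a level $j$ with $t_j=0$. By Step 1, all $y^j_i$ are $0$. Thus every firm reader of a lazy gate of this level is $0$.

Suppose some lazy gate of the level is $1$, and let $v$ be the last one. All its readers are $0$, so switching $v$ off lowers none of their terms. Its guide term rises by $1$. Its own term does not fall, unless $v$ is an OR gate with both inputs equal to $1$.

In that exceptional case, switch off one of those inputs instead. It is a lazy copy gate read only by $v$. Its own term does not fall, $\psi_v$ stays $0$, and its guide term rises by $1$. Either way $\Psi$ improves, a contradiction.

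Hence all lazy gates of level $j$ are $0$. The terms of its rails then vanish whatever $x^j$ is, so the argument of Step 1 applies to $x^j$ and gives $x^j=z$. This holds for every $j$ with $t_j=0$. Step 1 now gives $E=1$, a contradiction.

**Step 3: Every lazy gate equals its rule value.**

Otherwise, let $v$ be the last lazy gate with value $0$ and rule value $1$, and switch it on. Its own term does not fall. Neither does the term of any firm reader, lazy copy reader or lazy AND reader.

For a lazy OR reader $w$ with other input $b$, the term $\psi_w$ changes by $w-b$. If $b=1$, then $w$ has rule value $1$, so $w=1$ by the choice of $v$. This change is therefore nonnegative. The guide term rises by $1$, a contradiction.

**Step 4: $y$ is a solution.**

We now have $t_j=\Pi_j(t,x^j)$ for all $j$. Moreover, $y^j=x^j$ when $t_j=1$, and $x^j=z$ when $t_j=0$.

Applying this to the largest $j$ with $t_j=1$ gives $f(y)\ge t$, which also holds if $t=0^\ell$. If $f(z)>t$, then at the first position $j$ where they differ we have $t_j=0$ and $\Pi_j(t,z)=1$. This is impossible, so $f(S(y))=f(z)\le t\le f(y)$. □

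## B. Proof of Lemma 2

Write $h=\sqrt3/2$ and $e(\theta)=(\cos\theta,\sin\theta)$. A *clearance* is a distance that (P3) requires to exceed $1$. Decimal coordinates are rounded to three places.

### B.1. Arms and Cables

An *arm* consists of $B$ cells, where $B$ is a large constant. Cell $k\in\{0,\dots,B-1\}$ is the following pattern shifted by $(2k,0)$. Its spins are

$$P=(0,0),\quad P'=(1,0),\quad G=(\tfrac12,h),\quad G'=(1,2h),\quad Q=(\tfrac12,3h),\quad Q'=(\tfrac32,3h).$$

Its sites are listed below, where $+$ refers to the next cell.

| site | position | tight | slack |
|---|---|---|---|
| $A_1$ | $P+e(30^\circ)=(0.866,0.5)$ | $P$ | $P',G$ |
| $A_2$ | $G+e(45^\circ)=(1.207,1.573)$ | $G$ | $G'$ |
| $A_3$ | $G'+e(90^\circ)=(1,2.732)$ | $G'$ | $Q,Q'$ |
| $A_4$ | $Q'+e(60^\circ)=(2,3.464)$ | $Q',Q^+$ | none |
| $A_5$, $k\le1$ | $P'+e(-15^\circ)=(1.966,-0.259)$ | $P'$ | $P^+$ |
| $A_5$, $k\ge2$ | $P'+e(-60^\circ)=(1.5,-0.866)$ | $P',P^+$ | none |

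We omit $Q$ from the first cell, and $A_4,A_5$ from the last. The spins $P,P'$ form the *spine*, which runs from the *origin* to the *tip*. Arms may be translated and rotated but not reflected, so the other spins always lie to the left of the spine.

The smallest clearance within an arm is $1.066$. It occurs from $A_2$ to $Q'$, and from $A_5$ to the next $P'$ when $k\le1$. We will use three further facts from the table:

- All sites have abscissa at least $0.866$.
- All spins except the origin have abscissa at least $0.5$.
- All sites except the first $A_1$ are more than $1.9$ from the origin.

A *cable* is a path of spins with unit steps and sufficiently small turning angles. Each step has a site at the apex of an equilateral triangle on that step, on alternating sides. Its clearances are close to $\sqrt3$ or larger. The *port* of an arm is a cable that starts at the last $Q'$ and continues parallel to the spine, with its first site on the left.

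A *fork* is a unit equilateral triangle of spins with a site at its center. Three cables leave it radially, each with its first site on the left. Its clearances exceed $1.3$.

### B.2. Gadgets

**Bar.** Two arms share their origin and point in opposite directions. The three facts above give (P3).

**Branch.** Rotate an arm about $(-\frac12,-\frac h3)$ by multiples of $120^\circ$. The three origins form a unit triangle and belong to a new site at its center.

In the coordinates of one arm, the spins of the next arm have abscissa at most $-1$, and its sites have abscissa below $-1.7$. The central site has clearance above $1.5$. Thus (P3) holds.

**Crossing.** Take a vertical bar centered at $0$. Add a rightward arm with origin $\frac12e(30^\circ)$ and a leftward arm with origin $-\frac12e(30^\circ)$. These two origins belong to a minor site at $0.4\,e(30^\circ)$. The horizontal and vertical spines now form two paths of neighbors that cross without sharing a site.

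Opposite arms satisfy (P3) as in a bar. The minor site is within $0.9$ of every origin, and its distances to the four first sites $A_1$ are $1.1$, $1.9$, $1.077$ and $1.077$. It is therefore more than $1$ from all other sites.

It remains to compare an arm $X$ with the next arm $Y$ counterclockwise. In the coordinates of $X$, a point $(a,b)$ of $Y$ lies at $o+(-b,a)$, where

$$o=(-0.433,-0.25)\quad\text{or}\quad o=(-0.25,0.433).$$

The spins of $Y$ have abscissa at most $-0.25$, and its sites other than the $A_5$ have abscissa at most $-0.75$. This leaves the following pairs.

- The origin of $X$ is at least $1.118$ from every site of $Y$.
- The first $A_5$ of $Y$ lies at $(-0.174,1.716)$ or $(0.009,2.399)$. Its nearest object in $X$ is respectively $G$, at distance above $1.08$, or $A_3$, at distance above $1.04$.
- The second $A_5$ lies two units higher and has clearance above $1.5$ from $X$.
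- The later $A_5$ have ordinate at least $5.25$, while $X$ stays below $3.5$.

**Joint.** Put the last cell of an arm in the position of the table. A second arm, facing the first, is obtained by a half-turn about $P'+\frac12e(-45^\circ)$. Both tips are tight at a new site $P'+e(15^\circ)$. The smallest new clearance, including those involving the ports, is $1.126$, from this site to $A_1$.

Conditions (P1) and (P2) hold in all these pieces by construction. The longest path of arrows is

$$\text{central site}\to A_1\to A_5\to A_1\to A_5\to A_1\to A_2\to A_3\to A_4,$$

which gives (P4).

For (P5), any three neighbors of a spin include an opposite pair, with three exceptions. Up to rotation, the directions to the neighbors are:

- $\{0^\circ,60^\circ,210^\circ\}$ for a spin of a minor site;
- $\{-45^\circ,120^\circ,180^\circ\}$ for a tip;
- $\{0^\circ,150^\circ,210^\circ\}$ for a spin of a fork.

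In each case all angular gaps are less than $180^\circ$, which gives (P5). Since these inequalities and the clearances are strict, a joint remains valid when one arm is turned slightly about its tip.

### B.3. The Periodic Plan

Let $\Gamma$ be the plane graph formed by the following curves, for all integers $i,j,k$:

- the *rows* $y=i$ and the *columns* $x=j$;
- the *diagonals* $y=x+k+\frac14$;
- the *connectors*, which are the segments from $(j-\frac12,i)$ to $(j,i+\frac12)$.

The ends of connectors have degree three, and all other vertices are crossings of degree four. Every face is bounded and has a diagonal edge on its boundary. Below each connector lies a *trapezoid*, bounded in order by the connector, a row, a diagonal and a column.

Deform $\Gamma$ periodically, preserving orientation, so that its edges are smooth and leave each vertex at equal angles. Enlarge it by an integer factor much greater than $B$. Put a branch or a crossing at every vertex.

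We fill each edge with bars linked by joints. A bar together with the following joint is a rigid piece, whose translates by a fixed vector, of length $D$ say, fit end to end. Orient the vertex gadgets so that these vectors are tangent to the edges.

Now walk along an edge in chords of length $D$. A continuous, gentle bulging of the edge can increase its length by more than $2D$. By the intermediate value theorem, at some stage a chord ends exactly at the far tip. Put one piece on each chord. As the enlargement factor grows, the relative size of the bulge and all angles between consecutive pieces tend to zero. Hence all joints are valid.

Every edge now has a port on each side, and the ports in a face are at least $B$ apart. In each face, run a cable along the boundary at distance about $B/10$, from one port around to the last. Attach every intermediate port to it by a fork. We call this cable the *trunk* of the face. In a trapezoid, let it visit first the ports of the connector, then those of the row, the diagonal and the column.

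The turning radius of a cable is an absolute constant, so there is room for all these cables when $B$ is large. The same chord argument closes each cable exactly. It also allows either parity of the number of steps, so the alternating sites match at both ends.

Making all choices periodically gives a plan. Near this plan, Definition 1 is a semialgebraic condition with rational coefficients on the finitely many coordinates in one period. By the Tarski–Seidenberg theorem, it has a real algebraic solution with the same incidences. We fix one.

### B.4. Routing

The spines along the rows, columns, diagonals and connectors form disjoint paths of neighbors. At each end of a connector, its end spin and two consecutive spins of the row or column are pairwise neighbors. A tree of copy gates can therefore branch from a row to a column, or conversely, and continue in either direction.

**Ordinary gates.** Give each gate of the unexpanded circuit three consecutive private columns, a private *work row* and a private *bus row*. Its inputs leave the bus rows of their sources and reach its work row through the first two columns.

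The first input runs right along the work row to the left spin of the branch at the second connector. The second input, if there is one, ends at that connector's end spin. The gate is the third spin of this triangle. Its output continues right, passes through the third column, and spreads along its bus row.

**The gates $x^j_i$ and their rails.** Place the bus rows of the two rails directly above and below the work row of $x^j_i$. The input arrives through the first column, follows the work row and climbs the second connector.

The upper end spin of that connector is $x^j_i$. The other two spins of its triangle are the rails, whose trees run up and down the second column to their bus rows.

The arm with origin $x^j_i$ has the trapezoid on its left. The output of $x^j_i$ leaves through the first spin $G$ of this arm and reaches the arm's port. It follows the trunk to the first port of the row edge, and passes through that arm to the spine of the work row. It is now to the right of the input, and continues as for an ordinary gate.

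**Guides.** Every lazy gate lies on a spine. Take the spin $G$ of its cell as its guide. This spin is connected, through its arm and a trunk, to the spine of a diagonal. The connection avoids the outputs of the $x^j_i$, since these use only arms with no lazy gates and initial parts of trunks that end before the diagonal's ports.

Extend the bus row of $E$ until it crosses all the diagonals concerned. Each is connected to this row through the trunk of a triangular face at their crossing. Hence the tree of $E$ can be extended through unused spins to contain all guides.

The construction has polynomial size and takes polynomial time. Every spin has at most four neighbors. Every gate is a neighbor of its inputs and its guide, and the two inputs of a gate are neighbors of each other. Thus we have an expansion in which every product in (2) involves neighbors. □

## C. Proofs of Lemma 3 and Theorem 1

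Constants in this section depend only on the plan. By periodicity, any spin–site or site–site distance other than $1$ differs from $1$ by at least some $2c>0$. Let $C_0$ bound the number of spins in a disc of radius $2$. Let $K$ be a sufficiently large integer constant, and set $r=1$.

### C.1. The Users

Color the sites with $q=O(1)$ colors $0,\dots,q-1$, so that sites within distance $3$ have different colors. Let $\lambda(T)$ be the length of the longest path of arrows ending at $T$. Give minor sites rank $1$, and every other site rank $3+\mathrm{color}(T)+q\lambda(T)$. Ranks are bounded, increase along arrows, and differ for sites within distance $3$.

Keep only the $s$ spins on which $\Psi$ is defined, together with their sites. Create one user for each spin $v$, at a point $\boldsymbol p_v$. For each site $T$, create a *group* of $M_T=K^{\mathrm{rank}(T)}$ users at a common point $\boldsymbol q_T$.

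For each spin $v$, choose a site $T_v$ at which it is tight, and call its other site $T'_v$. Let $v=1$ mean that it chooses $T_v$. There are integers $b_{uv},b_v$, of absolute value at most some $b\ge1$, such that

$$\Psi=\text{const}+\sum_{\text{neighbors }u,v}b_{uv}\,[u,v\text{ both choose their common site}]+\sum_vb_v\,v.$$

For a small $\eta>0$, place the spins in lexicographic order of their positions in the plan, so that

$$1-\|\boldsymbol p_u-\boldsymbol p_v\|=\eta b_{uv}\qquad\text{for all neighbors }u,v.\tag{3}$$

The earlier neighbors of $v$ lie in an open half-plane through $v$. By (P5) there are at most two, and two such neighbors are not collinear with $v$. Only finitely many angles occur in the plan.

The inverse function theorem therefore solves (3) for $\boldsymbol p_v$ with displacement at most $C(\delta+\eta b)$, where $\delta$ is the largest earlier displacement and $C\ge1$ is constant. With $\eta=1/(Kb(4C)^s)$, which we may take rational, all displacements stay below $1/K$.

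Next place the sites in order of increasing rank. Write $F(v,T)=M_T(1-\|\boldsymbol p_v-\boldsymbol q_T\|)$. We require

$$F(v,T'_v)=H_v,\qquad F(v,T_v)=H_v+\eta b_v.\tag{4}$$

If $v$ is tight at both sites, set $H_v=K^2$. Otherwise $T'_v$ has smaller rank than $T_v$, and the first equation defines $H_v$.

Each site $T$ then has at most two equations to satisfy, one for each tight spin. In each of them $H_v\le M_T/K$, and two tight spins subtend $60^\circ$ at $T$. So (4) can be solved with displacement $O(1/K)$.

For large $K$, the distances above keep a margin $c$ from $1$. Consequently $H_v\ge cK$ for all $v$, and $H_v\ge K^2$ unless $v$ belongs to a minor site.

Each placement intersects at most two circles. Round each point to polynomially many bits before placing the next, so that (3) and (4) hold with error at most $\eta/100$. Finally, set $\varepsilon=\eta/2$.

### C.2. Every Equilibrium Has the Intended Form

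Consider any $\varepsilon$-equilibrium. Note that spins contribute at most $C_0$ to any user's utility.

*Each group stays together.* Suppose two users at the same point are in different coalitions. By (1), their gains from joining each other's coalition sum to $2$. One of them therefore gains more than $\varepsilon$.

*No coalition contains two groups.* Otherwise, let $T$ be its largest group and $T'$ another. By (P3), all further groups contribute negatively, so a member of $T'$ has utility at most

$$M_{T'}+M_T\big(1-\|\boldsymbol q_T-\boldsymbol q_{T'}\|\big)+C_0.$$

If the two sites are within distance $3$ in the plan, then $M_T\ge KM_{T'}$, and this is at most $M_{T'}(1-cK)+C_0$. Otherwise it is at most $-M_T/2+C_0$. Both bounds are below $-1$, so the user would rather be alone.

*Each spin joins the group of one of its own sites.* In the coalition of $T$, a spin more than $1$ from $T$ in the plan has utility at most $-cK+C_0<-1$. So this coalition contains only spins within distance $1$ of $T$ in the plan. It follows that a spin $v$ can obtain at least $H_v-1-2C_0$ at either of its own sites.

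In a coalition without a group, $v$ obtains at most $C_0$, which is less by more than $1$. By (P3), the only other possibility is a minor site within distance $1$ to which $v$ does not belong. There it obtains at most $K+C_0$. Minor sites are more than $3$ apart, so $v$ then belongs to no minor site. Hence $H_v\ge K^2$, and $v$ would move.

The equilibrium thus assigns a value to each spin. By (3) and (4), a spin that switches to its other site gains $\eta\,\Delta\Psi$, where $\Delta\Psi$ is the change caused by the flip, up to an error of $6\eta/100$. Since $\Delta\Psi$ is an integer and the gain is at most $\eta/2$, we have $\Delta\Psi\le0$. This proves Lemma 3. □

### C.3. Proof of Theorem 1

Given an instance of LocalOpt, apply Lemma 2 and then Lemma 3. By Lemma 1, every $\varepsilon$-equilibrium of the resulting planar game yields a solution. Appending zero coordinates covers $d>2$.

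For membership in PLS, approximate each weight $r-\|\boldsymbol\omega_i-\boldsymbol\omega_k\|$ within $\varepsilon/(4n)$ by a multiple of $\varepsilon/(4n)$. Maximizing the rounded potential under single-user moves is a PLS problem. Rounding changes each gain by at most $\varepsilon/2$, so its local maxima are $\varepsilon$-equilibria. □

## D. Proof of Theorem 2

We may assume that the points are distinct. The general case follows by perturbation, since there are finitely many partitions and $\Phi$ is continuous in the points.

**Step 1: In a maximizer of $\Phi$, no coalition lies in the convex hull of another.**

For a coalition $A$, the function $F_A(x)=\sum_{i\in A}(r-|x-\omega_i|)$ is concave. At each member $i$ it equals $r+u_i\ge r$, because a maximizer is an equilibrium. Hence $F_A>0$ on the hull of $A$. Merging $A$ with a coalition inside this hull would increase $\Phi$.

**Step 2: Overlaps can be removed.**

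Among the maximizers, choose one whose hulls have the least total length. Suppose the hulls of two coalitions $A$ and $B$ meet, with $a=|A|\le b=|B|$. Sort their points as $x_1<\dots<x_N$. If $a=b$, name the coalitions so that $x_1\in A$.

Let $k_t$ be the number of members of $A$ among the first $t$ points, and put $D_t=2k_t-t+(b-a)/2$. The gap $(x_t,x_{t+1})$ separates

$$k_t(b-t+k_t)+(t-k_t)(a-k_t)=\tfrac12D_t^2+c_t$$

pairs of $A\times B$, where $c_t$ depends only on $a,b,t$. Over all divisions of these points into sets of sizes $a$ and $b$, we therefore have

$$\Phi=\text{const}+\tfrac12\sum_t(x_{t+1}-x_t)D_t^2.$$

Such divisions correspond to walks with steps $\pm1$ from $D_0=(b-a)/2$ to $D_N=-D_0$. Our walk has a time $\tau$ with $D_\tau>0\ge D_{\tau+1}$. Define

$$D^*_t=\begin{cases}\min\{D_0+t,\ D_\tau+\tau-t\},&t\le\tau,\\ \max\{D_\tau+\tau-t,\ D_N-(N-t)\},&t>\tau.\end{cases}$$

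This is a walk with the same endpoints, and $|D^*_t|\ge|D_t|$ for all $t$ because $D$ has unit steps. It thus gives another maximizer.

The walk $D^*$ rises, falls and rises again, so it describes a block of $A$, then all of $B$, then another block of $A$. By Step 1, one of the two blocks of $A$ is empty. The new hulls are therefore disjoint, with total length less than $x_N-x_1$. The old hulls had total length at least $x_N-x_1$, contradicting our choice.

**Step 3: The algorithm.**

Sort the users. Let $w(i,k)$ be the sum of the weights over all pairs within $\{i,\dots,k\}$, so that $w(i,k)=0$ for $i\ge k$. For $i<k$,

$$w(i,k)=w(i+1,k)+w(i,k-1)-w(i+1,k-1)+r-(\omega_k-\omega_i).$$

The best value $\mathrm{OPT}(k)$ of a consecutive partition of the first $k$ users satisfies

$$\mathrm{OPT}(0)=0,\qquad\mathrm{OPT}(k)=\max_{1\le i\le k}\{\mathrm{OPT}(i-1)+w(i,k)\}.$$

Both tables take $O(n^2)$ operations. By Step 2, the resulting partition maximizes $\Phi$ over all partitions, so it is a Nash equilibrium. It also minimizes $\sum_iC_i=\text{const}-2(1+\beta)\Phi$. □
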